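# A Near-Optimal Implementation of Single Linkage Clustering under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the exact single linkage hierarchy of at most $n$ elements can be maintained under insertions and deletions of elements in $O(n\log^{13} n)$ amortized time per update, using $O(n\log^3 n)$ words of working space. The algorithm is deterministic and applies to any symmetric dissimilarity which can be evaluated on demand in constant time. Both bounds are optimal up to the logarithmic factors. The proof uses a local-minimum selection rule to construct a sparse set of pairs which continues to certify most of the hierarchy after arbitrary deletions.

**Key Words:** Hierarchical clustering, single linkage, minimum spanning tree, dynamic algorithms, space complexity

## 1 Introduction

Single linkage is one of the standard hierarchical clustering algorithms. Given a set $V$ of elements and a symmetric dissimilarity $D$, which need not be a metric, it builds a hierarchy by repeatedly joining a closest pair of clusters (Table 1). Running Kruskal's algorithm on a minimum spanning tree (MST) of $(V,D)$ performs a legal sequence of such joins [10]. Following Gronau and Moran [11], we call an implementation *faithful* if its output is always that of some execution of Table 1.

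> **Input:** A dissimilarity $D$ over a set $V$.
>
> 1. **Initialization:** Make every element a cluster.
> 2. **Selection:** Choose distinct clusters $A,A'$ which minimize $D(A,A')$.
> 3. **Reduction:** Replace them by $A\cup A'$, and set $D(C,A\cup A')\leftarrow\min\{D(C,A),D(C,A')\}$ for every other cluster $C$.
> 4. **Repetition:** Repeat steps 2 and 3 until one cluster remains, and return all clusters formed.
>
> *Table 1: The single linkage algorithm*

Gronau and Moran gave faithful $O(n^2)$-time implementations of single linkage, UPGMA and WPGMA for a fixed input, thus spending $O(n)$ time per element. We ask whether single linkage can keep this cost when elements are added and removed, without storing anything as large as the dissimilarity matrix.

We use a RAM with $\Theta(\log n)$-bit words. As in [8], an element is given by a handle of constant size, and dissimilarities between present elements can be evaluated and compared in constant time, as often as needed. The data behind the handles is read-only and does not count as working space.

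Insertions have long been known to take $O(n)$ time and space [17, 5]. Deletions are the difficulty. To the best of our knowledge, every previous exact method for general dissimilarities needs quadratic time per deletion when given linear space, and quadratic space to reach near-linear time, up to logarithmic factors (see Section 2). This paper obtains near-linear time and near-linear space together. We give a deterministic, faithful implementation with $O(n\log^3 n)$ working space and $O(n\log^{13}n)$ amortized update time, where $n$ bounds the number of present elements (Theorem 4.3).

No sparse set of pairs contains the MST of every subset of $V$, since any two elements may be the last to survive. We show that $O(n\log^2 n)$ pairs come close. Apart from a small set of *hubs*, deleting any $f$ elements harms only $O(f\log^6 n)$ others, and these can be identified quickly. To choose the pairs, we give every element a probability vector and run the *descending paths* of [11], also known as nearest-neighbor chains [15]. When a path ends in a locally closest pair, we store the pair and average its two vectors, with the equal weights of WPGMA. An entropy argument shows that few pairs are stored. Other pairs can be discarded because their vectors overlap, and such overlaps are hard to destroy.

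Several ingredients have earlier sources. Averaging along edges, with entropy as a potential, comes from the cut-matching game [14, 13]. The requirement that few deletions harm few other elements resembles reliable spanners [2] and expander pruning [16]. Setting overloaded elements aside for a recursive structure is used by Chan [3, 4]. What we add is a sparse certificate of this kind which serves all dissimilarity thresholds at once and is built in small space.

Section 2 reviews known implementations and presents ours, assuming such a certificate. Section 3 constructs the certificate, and Section 4 proves that it withstands deletions.

## 2 A Near-Linear Implementation of Dynamic Single Linkage

The simplest implementation recomputes the MST after each deletion, in $O(n^2)$ time and $O(n)$ space. Alternatively, one can treat an update as $n$ edge updates in a dynamic MST structure [12]. This takes near-linear time but $\Theta(n^2)$ space. Sparsification [9] interpolates between the two: storing a minimum spanning forest for every two blocks of $b$ elements gives space about $n^2/b$ and update time about $nb$. The product of time and space remains cubic.

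Better bounds are known for restricted or relaxed problems. The closest pair, which determines the first join, can be maintained in linear space. Eppstein [8] obtained $O(n\log^2 n)$ amortized update time for it, and Chan [4] obtained $O(n)$. The MST of points in the Euclidean plane can be maintained in polylogarithmic amortized time [7, 3]. Linear sketches [1] give connectivity and approximate MSTs in near-linear space, but they are randomized and do not give the exact hierarchy. De Man, Dhulipala and Gowda [6] maintain the hierarchy when the changes to the MST are supplied.

Throughout, $L=\max\{20,\lceil\log_2 n\rceil\}$. We order pairs of elements by dissimilarity, breaking ties by fixed identifiers of the elements, and use *lighter* and *heavier* for this strict order. An element which is deleted and inserted again is treated as new. A pair $\{u,v\}\subseteq U$ is *redundant in $U$* if $u$ and $v$ are connected by a path in $U$ whose pairs are all lighter than $\{u,v\}$.

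**Observation 2.1.** *The MST of $V$ consists of the pairs which are not redundant in $V$. Hence, running Kruskal's algorithm on any set which contains these pairs yields a faithful single linkage hierarchy.*

Let $B$ be a set of at most $m$ elements, where $L\le m\le n$. A *certificate* for $B$ consists of a set $H$ of $O(mL^2)$ pairs in $B$ and a set of at most $m/(2L)$ *hubs*. It is built in $O(m^2L^4)$ time and $O(mL^2)$ space. Elements of $B$ may then be deleted one at a time. Each deletion is processed in $O(mL^2)$ time, and may *flag* some of the remaining elements. If $F$ is the set deleted so far, we require:

* **(C1)** At most $O(L^6)\cdot|F|$ elements have been flagged.
* **(C2)** Every pair in $B\setminus F$ which contains no hub and no flagged element belongs to $H$ or is redundant in $B\setminus F$.

Sections 3 and 4 show that such certificates exist. Here we use them to handle arbitrary updates.

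**The structure.** Define capacities $m_0=n$ and $m_{d+1}=(\frac12+\frac2L)m_d$. We use a complete binary tree whose leaves lie at the first depth $d$ with $m_d<L$. A node $t$ of depth $d$ has capacity $m_t=m_d$. Since $\frac12+\frac2L\le\frac35$, the depth is at most $2L$. Hence $2^dm_d=(1+4/L)^dn\le e^8n$ at every depth. Since also $2(3/5)^2<1$, we get

$$\sum_t m_t=O(nL),\qquad\qquad \sum_{t'\text{ in the subtree of }t}m_{t'}^2=O(m_t^2).\tag{2.1}$$

Each node $t$ holds a list $U_t$ of present elements, and the root holds $V$. A leaf keeps nothing else.

To *build* an internal node $t$, we set $B_t=U_t$ and compute a certificate for $B_t$ with $m=m_t$. We let $X_t$ be its set of hubs, and set a counter $k_t=|X_t|$. We then split $B_t$ into two halves whose sizes differ by at most one. Each child receives one half together with $X_t$, and is built recursively.

Updates start at the root and use the following operations.

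* **Insert$(t,x)$.** Add $x$ to $U_t$. If $t$ is internal, call Mark$(t,x)$.
* **Mark$(t,x)$.** If $k_t+1>m_t/L$, build $t$ anew. Otherwise increase $k_t$ by one, add $x$ to $X_t$, and call Insert$(c,x)$ for each child $c$ which does not hold $x$.
* **Delete$(t,x)$.** Remove $x$ from $U_t$, and stop if $t$ is a leaf. Remove $x$ from $X_t$, and call Delete$(c,x)$ for each child $c$ which holds $x$. If $x\in B_t$, pass the deletion to the certificate. Then call Mark$(t,y)$ for each newly flagged $y\notin X_t$, stopping if one of these calls builds $t$ anew.

These operations preserve two properties. First, $X_t$ contains every element of $U_t$ which is a hub, is flagged, or arrived after $t$ was last built. Second, each child holds exactly $X_t$ and the survivors of its half of $B_t$. A child therefore holds at most $m_t/2+1+m_t/L\le(\frac12+\frac2L)m_t$ elements, so no capacity is exceeded.

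Call a pair of present elements *stored* if it belongs to the set $H$ of some node or is contained in the list of some leaf. We claim that every pair $e\subseteq U_t$ is stored or is redundant in $U_t$. This is clear for leaves, and we proceed upward by induction. If $e$ meets $X_t$, then some child holds both of its elements, and the induction hypothesis applies. Otherwise (C2) applies.

Thus, by Observation 2.1, it suffices to run Kruskal's algorithm on the stored pairs after each update. By (2.1), there are $O(nL^3)$ stored pairs, and the whole structure occupies $O(nL^3)$ words. Each run takes $O(nL^4)$ time.

**Running time.** Consider $a$ insertions and $b$ deletions, starting from the empty set. A node receives at most $b$ calls to Delete. By (C1), the number of calls to Mark at a node exceeds its number of calls to Insert by at most $O(L^6)\,b$. The number of calls to Insert at a child is at most the number of calls to Mark at its parent. Since the depth is $O(L)$, every node receives $O(a+L^7b)$ calls in all.

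Apart from nested calls and builds, a call at $t$ takes $O(m_tL^2)$ time. By (2.1), building $t$ together with its subtree takes $O(m_t^2L^4)$ time. Right after a build we have $k_t\le m_t/(2L)$. So when Mark starts a new build at $t$, more than $m_t/(2L)$ calls to Mark have been made at $t$ since the previous one. Charging each of them $O(m_tL^5)$ pays for the build. The total time, including the runs of Kruskal's algorithm, is therefore

$$O\Big(\sum_t m_tL^5\,(a+L^7b)\Big)=O\big(nL^6\,a+nL^{13}\,b\big).\tag{2.2}$$

## 3 Constructing a Certificate by Descending Paths

Fix a set $B$ with $2\le|B|\le m$; smaller sets need no work. A *mixing sequence* is a sequence $e_1,e_2,\dots$ of pairs in $B$ in which the pairs containing any one element appear in strictly increasing order. Disjoint pairs may appear in any order. The *clock* of $u$ after step $s$ is the last of $e_1,\dots,e_s$ which contains $u$. If there is none, the clock is regarded as lighter than all pairs.

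The sequence assigns each $u\in B$ a probability vector $p_u^s$ on $B$, called its *profile*. Initially $p_u^0$ is the unit vector at $u$. If $e_s=\{u,v\}$, then

$$p_u^s=p_v^s=\tfrac12\big(p_u^{s-1}+p_v^{s-1}\big),\tag{3.1}$$

and the other profiles do not change. A pair $\{u,v\}$ is *covered* if, for some $s\geq 0$, it is heavier than the clocks of both $u$ and $v$ after step $s$, and

$$\sum_{x\in B}\min\{p_u^s(x),p_v^s(x)\}\ge\tfrac12.\tag{3.2}$$

A covered pair stays covered when the sequence is extended.

Storing all profiles would take quadratic space. The next lemma shows that we can nevertheless compare one profile with all the others quickly. Let $\mathrm{Ent}(p)=-\sum_xp(x)\ln p(x)$, and let $\kappa=12600$. Along with the sequence, we keep an approximation of the entropy of each current profile.

**Lemma 3.1** (Comparison Lemma). *Suppose that the sequence has length $s\le\kappa mL^2$, and let $u\in B$. In $O(mL^2)$ time and space we can label each $v\in B$ as near or far, so that the current profiles satisfy:*

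1. *If $v$ is near, then (3.2) holds.*
2. *If $v$ is far, then $2\,\mathrm{Ent}\big(\frac{p_u+p_v}2\big)-\mathrm{Ent}(p_u)-\mathrm{Ent}(p_v)\ge\frac1{\kappa L}$.*

*The entropy approximations can be updated within the same bounds when a pair is appended.*

*Proof.* Let $r(x)=0.9\,p_u(x)+0.1/|B|$ and $\ell(x)=-\ln r(x)$. Then $0\le\ell(x)\le\ln(10n)\le L$. Consider the relative entropy

$$K(v)=\sum_xp_v(x)\ln\frac{p_v(x)}{r(x)}=\sum_xp_v(x)\ell(x)-\mathrm{Ent}(p_v).$$

Let $A_j$ be the symmetric matrix which averages the two coordinates in $e_j$ and fixes the rest. The profiles are the rows of $P=A_s\cdots A_1$. We obtain $p_u$ by applying $A_s,\dots,A_1$, in this order, to the unit vector at $u$. We obtain the sums $\sum_xp_v(x)\ell(x)$ for all $v$ at once, as the entries of $P\ell$, by applying $A_1,\dots,A_s$ to $\ell$. Each computation takes $O(s+m)$ operations. The first also lets us compute the entropy of a newly formed profile.

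We use fixed-point numbers of precision $\delta=2^{-cL}$, for a sufficiently large constant $c$. Averaging does not increase the maximum error, so rounding contributes at most $s\delta$ to each coordinate. Since $r(x)\ge1/(10n)$, this has a negligible effect on $\ell$. It changes an entropy by $O(ms\delta\log(1/\delta))$, which is also negligible. Each logarithm can be computed to within $0.001$ in $O(L)$ time, from the position and value of the leading bits of its argument. We thus obtain every $K(v)$ to within $0.02$. We label $v$ near if the computed value is at most $0.3$, and far otherwise.

If $v$ is near, then $K(v)\le0.32$. Pinsker's inequality gives $\frac12\|p_v-r\|_1\le\sqrt{K(v)/2}\le0.4$. Also $\frac12\|r-p_u\|_1\le0.1$. The left side of (3.2) equals $1-\frac12\|p_u-p_v\|_1$, so it is at least $\frac12$.

If $v$ is far, then $K(v)>0.28$. Let $Y=\{x:p_v(x)>1.1\,p_u(x)\}$. The terms of $K(v)$ outside $Y$ sum to at most $\ln(1.1/0.9)<0.21$. A term in $Y$ is at most $p_v(x)L$. Hence $\sum_{x\in Y}p_v(x)\ge0.07/L$.

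Write $p_u(x)=\mu_x(1-\tau_x)$ and $p_v(x)=\mu_x(1+\tau_x)$, with $\mu_x\ge0$ and $|\tau_x|\le1$. The expression in part 2 equals

$$\sum_x\mu_x\big[(1+\tau_x)\ln(1+\tau_x)+(1-\tau_x)\ln(1-\tau_x)\big]\ \ge\ \sum_x\mu_x\tau_x^2.$$

On $Y$ we have $\tau_x>1/21$ and $\mu_x\ge p_v(x)/2$. The sum is therefore at least $0.07/(882L)=1/(\kappa L)$. □

We can now describe the construction. Let $\Delta=4\kappa L^3$. Initially all elements are *active*, there are no hubs, and the mixing sequence is empty. A pair is *available* if both of its elements are active and it is heavier than both of their current clocks. The algorithm in Table 2 maintains a path $Q=(u_1,\dots,u_l)$ of distinct elements, which is initially empty.

> While some element is active:
>
> 1. **Start:** If $Q$ is empty, put an arbitrary active element in it.
> 2. **Search:** Apply Lemma 3.1 to $u_l$. A *candidate* is an available pair $\{u_l,v\}$ such that $v\notin Q$ and $v$ is far. If $l>1$, a candidate must also be lighter than $\{u_{l-1},u_l\}$.
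> 3. Perform one of the following:
>    * **Extension:** If there is a candidate, take the lightest one, $\{u_l,v\}$, and append $v$ to $Q$.
>    * **Mixing:** If there is none and $l>1$, append $\{u_{l-1},u_l\}$ to the mixing sequence, and remove both elements from $Q$. Each of them which now lies in $\Delta$ pairs of the sequence becomes an inactive hub.
>    * **Finishing:** If there is none and $l=1$, make $u_1$ inactive and empty $Q$.
>
> *Table 2: Constructing the mixing sequence*

Call a pair *settled* if it belongs to the sequence, is covered, or contains a hub. A settled pair stays settled.

**Lemma 3.2.** *The algorithm in Table 2 runs in $O(m^2L^4)$ time and $O(mL^2)$ space. It produces a mixing sequence of at most $\kappa mL^2$ pairs, in which each element occurs at most $\Delta$ times, and at most $m/(2L)$ hubs. At termination every pair in $B$ is settled.*

*Proof.* We show that the following statements hold between iterations.

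* **(a)** Every pair which is not available is settled.
* **(b)** The consecutive pairs of $Q$ are available and become lighter along $Q$. For each $j<l$, the element $u_{j+1}$ was labeled far from $u_j$, and neither profile has changed since.
* **(c)** For each $j<l$, every pair which contains $u_j$ and is lighter than $\{u_j,u_{j+1}\}$ is settled.

All three hold initially. Consider a search. Let its *bound* be the lightest candidate if there is one. Otherwise let it be $\{u_{l-1},u_l\}$ if $l>1$, and $\infty$ if $l=1$. We claim that every pair $e=\{u_l,v\}$ lighter than the bound is settled. There are three cases.

**Case 1:** $e$ is not available. Then (a) applies.

**Case 2:** $v=u_j$ for some $j<l$. Then $e$ is lighter than $\{u_{l-1},u_l\}$, which by (b) is no heavier than $\{u_j,u_{j+1}\}$. So (c) applies.

**Case 3:** $e$ is available and $v\notin Q$. Since $e$ is lighter than the bound, it is not a candidate, so $v$ is near. By Lemma 3.1, $e$ is covered.

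The claim shows that an extension preserves (c), and that a finishing step preserves (a). In a mixing step, the appended pair is available, so the sequence remains a mixing sequence. All lighter pairs containing $u_l$ are settled by the claim, and all lighter pairs containing $u_{l-1}$ are settled by (c). Pairs containing a new hub are settled by definition. Hence (a) is preserved. An extension preserves (b) by the definition of a candidate. Finally, clocks, profiles and active status change only for elements which leave $Q$, so (b) and (c) persist for the rest of the path.

The sum of the entropies of all profiles starts at $0$ and never exceeds $m\ln m\le mL$. By (b) and Lemma 3.1, each mixing step increases it by at least $1/(\kappa L)$. The length $N$ of the sequence is thus always at most $\kappa mL^2$, which also justifies each use of Lemma 3.1. There are at most $2N/\Delta\le m/(2L)$ hubs.

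There are $N$ mixing steps and at most $m$ finishing steps. Together they remove at most $2N+m$ entries from $Q$, and $Q$ never has more than $m$ entries. So there are $O(N+m)$ extensions, and $O(mL^2)$ iterations in all. Each takes $O(mL^2)$ time. At termination no pair is available, so all pairs are settled by (a). □

We let $H$ be the set of pairs in the mixing sequence. The certificate keeps the sequence and the hubs. It does not record which pairs were covered.

## 4 Reliability of the Certificate

It remains to define the flags and to prove (C1) and (C2). For a deleted set $F\subseteq B$, we define the *damage* $q_u^s\in[0,1]$ of an element $u$ after step $s$. If $u\in F$, then $q_u^s=1$ for all $s$. If $u\notin F$, then $q_u^0=0$ and

$$q_u^s=\begin{cases}\frac12\big(q_u^{s-1}+q_v^{s-1}\big)&\text{if }e_s=\{u,v\},\\[2pt] q_u^{s-1}&\text{if }u\notin e_s.\end{cases}$$

By induction on $s$, enlarging $F$ cannot decrease any damage. The analysis rests on two lemmas. The first says that damage does not spread far, and the second says that small damage is harmless.

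**Lemma 4.1.** *At most $13\Delta^2|F|$ elements $u\notin F$ have $q_u^s\ge\frac15$ for some $s$.*

*Proof.* Define

$$\Phi_s=\sum_{u\notin F}(q_u^s)^2,\qquad E_s=\sum_{u\notin F}\ \sum_{j=1}^s\big(q_u^j-q_u^{j-1}\big)^2.$$

Both start at $0$. Suppose that $e_s$ avoids $F$, and that its elements have damages $\alpha,\beta$ before the step. Then $\Phi$ decreases by $(\alpha-\beta)^2/2$, and $E$ increases by the same amount.

Suppose instead that exactly one element of $e_s$ is in $F$, and that the other has damage $\alpha$. Then $\Phi+E$ increases by

$$\frac{(1+\alpha)^2}4-\alpha^2+\frac{(1-\alpha)^2}4=\frac{1-\alpha^2}2\le\frac12.$$

A pair inside $F$ changes nothing. At most $\Delta|F|$ pairs of the sequence meet $F$, so $E_N\le\Delta|F|/2$.

The damage of an element changes in at most $\Delta$ steps. If it rises from $0$ to at least $\frac15$, then by the Cauchy–Schwarz inequality the element contributes at least $1/(25\Delta)$ to $E_N$. The lemma follows. □

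**Lemma 4.2.** *Let $\{u,v\}\subseteq B\setminus F$ be a covered pair, and suppose that $q_u^s<\frac14$ and $q_v^s<\frac14$ for all $s$. Then $\{u,v\}$ is redundant in $B\setminus F$.*

*Proof.* Define *surviving profiles* $\tilde p_w^s$ as follows. If $w\in F$, then $\tilde p_w^s=0$ for all $s$. If $w\notin F$, then $\tilde p_w^0=p_w^0$, and $\tilde p_w^s$ is updated by the averaging rule (3.1), applied to surviving profiles. By induction, $0\le\tilde p_w^s\le p_w^s$ in every coordinate, and $\|p_w^s-\tilde p_w^s\|_1=q_w^s$.

We claim that if $\tilde p_w^s(x)>0$, then $w$ is connected to $x$ in $B\setminus F$ by pairs no heavier than the clock of $w$ after step $s$. For $s=0$ we have $x=w$, and steps which do not involve $w$ change nothing.

Let $e_s=\{w,w'\}$, and recall that $e_s$ is heavier than the previous clocks of both elements. If $\tilde p_w^{s-1}(x)>0$, we keep the earlier connection. Otherwise $\tilde p_{w'}^{s-1}(x)>0$, so $w'\notin F$, and we add $e_s$ to the connection from $w'$ to $x$. This proves the claim.

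Now take a step $s$ which witnesses that $\{u,v\}$ is covered. By (3.2),

$$\sum_x\min\{\tilde p_u^s(x),\tilde p_v^s(x)\}\ \ge\ \tfrac12-q_u^s-q_v^s\ >\ 0.$$

So some $x$ has positive mass in both surviving profiles. By the claim, both $u$ and $v$ are connected to $x$ in $B\setminus F$ by pairs no heavier than their respective clocks. Both clocks are lighter than $\{u,v\}$. □

Together with Lemma 3.2, these lemmas give the main result.

**Theorem 4.3.** *Let $D$ be a symmetric dissimilarity whose values on present elements can be evaluated and compared in constant time. Consider any sequence of insertions and deletions which starts from the empty set and never has more than $n$ elements present. There is a deterministic algorithm which, after each update, holds an exact minimum spanning tree and a faithful single linkage hierarchy of the present elements. It uses $O(n\log^3n)$ words of working space. Its amortized time is $O(n\log^6n)$ per insertion and $O(n\log^{13}n)$ per deletion.*

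*Proof.* By Section 2, it suffices to provide certificates. Lemma 3.2 gives the required construction time, space, and numbers of pairs and hubs.

After each deletion, we recompute the damages by one pass over the mixing sequence. This takes $O(mL^2)$ time, and the precision used in Lemma 3.1 keeps all errors below $0.02$. We flag every remaining element whose computed damage reaches $0.22$ at some step.

When an element is flagged, its true damage reaches $\frac15$ at some step, and this stays true as $F$ grows. By Lemma 4.1, the number of elements flagged so far, including those since deleted, is at most $(13\Delta^2+1)|F|=O(L^6)|F|$. This proves (C1).

Consider a pair in $B\setminus F$ which contains no hub and no flagged element. By Lemma 3.2, it belongs to $H$ or is covered. The damages of its elements stay below $0.24$, so in the second case it is redundant by Lemma 4.2. This proves (C2). The time bounds follow from (2.2). □

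Both bounds are optimal up to the logarithmic factors. An explicit hierarchy occupies $\Omega(n)$ words. For the time bound, insert $n$ elements with all dissimilarities equal to $2$. Lowering one unevaluated dissimilarity to $1$ would force that pair to be a cluster, and a hierarchy has at most $n/2$ clusters of size two. Hence a faithful deterministic algorithm evaluates at least $\binom n2-\frac n2$ dissimilarities during these $n$ updates.

We note that $n$ need not be known in advance, since the structure can be rebuilt whenever the number of elements doubles or halves. Since the algorithm only compares dissimilarities, it also permits infinite values. It therefore maintains a minimum spanning forest under vertex updates in any graph given by a constant-time adjacency oracle. The theorem does not extend as it stands to UPGMA or WPGMA, whose hierarchies are not determined by an MST. We leave open whether the update time can be made worst-case, and whether the space can be reduced to $O(n)$.
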